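\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\cW{{\cal W}}
\def\E{{\sf E}}
\def\pr{\mbox{\sc pr}}
\def\var{\mbox{\sc var}}
\def\cov{\mbox{\sc cov}}
\def\EXP{\mbox{\sc exp}}
\def\IPPS{\mbox{\sc ipps}}
\def\OPT{\mbox{\sc opt}}
\def\Bin{\mathrm{Bin}}

\title{Shared Seeds Minimize the Size of Coordinated Weighted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary of a data set with $m$ weight assignments can hold a weighted sample of each assignment, and then its size is the number of distinct sampled keys. Cohen, Kaplan, and Sen showed that giving each key one seed, shared by all assignments, minimizes the expected size for Poisson samples. They conjectured the same for bottom-$k$ and $k$-mins samples.

We prove the conjecture, including uniqueness. Shared seeds minimize every monotone submodular cost of the summary, and for bottom-$k$ samples this property characterizes the costs they minimize.

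We then drop the assumption that keys are randomized independently. For exponential and priority ranks, shared-seed bottom-$k$ samples are within a factor $1+2\ln(1+6\sqrt{m/k})$ of the best joint distribution chosen with full knowledge of the data. No algorithm that samples the assignments separately improves this overhead by more than a constant factor. For the inclusion probability of a single key, the best possible factor is exactly the harmonic number $H_m$, and shared seeds attain it. On unweighted data they are optimal, on every instance, among all mergeable samplers applied to randomly labeled keys.
\end{abstract}

\section{Introduction}

Many data sets attach several weights to each key, such as the traffic of a flow in each hour or the demand for an object at each server. A convenient summary keeps one weighted sample for each weight assignment. The cost of storing, fetching, or labeling a key is paid once, however many samples contain it. The distribution of each sample is dictated by the estimates it must support, but the {\em joint} distribution is ours to choose. We would like it to make the union of the samples small.

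Cohen, Kaplan, and Sen~\cite{CKS} studied this choice for samples defined by random ranks. In their {\em shared-seed} method, each key draws one uniform number and derives from it its rank in every assignment. Their Theorem~4.2 asserts that this method minimizes the expected number of distinct keys, among distributions in which different keys are independent. The proof covers Poisson samples. For bottom-$k$ samples it shows only that a shared seed minimizes the inclusion probability of a key when the other keys are held fixed. The bottom-$k$ and $k$-mins cases are left as a conjecture. The obstacle is that, in these samples, the seed of one key also affects which other keys are included.

The conjecture raises a second question. An algorithm need not treat keys independently, or use ranks at all. For Poisson samples this freedom gains nothing, but for samples of fixed size it can reduce the union. We ask how much it can gain, and whether the gain is available when weights are {\em dispersed}, so that each assignment must be sampled without access to the others.

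\subsection*{Contributions}

\noindent{\bf Independent keys.}
\begin{itemize}
\item We prove the conjecture for every family of rank distributions. Shared seeds minimize the expectation of {\em every monotone submodular function} of the union. For bottom-$k$ samples we also prove the converse (Theorem~\ref{main:thm}).
\item No other rank distribution minimizes the expected size on all data sets (Theorem~\ref{unique:thm}).
\end{itemize}

\noindent{\bf Dependent keys.} These results concern bottom-$k$ samples of $m$ assignments, with exponential or priority ranks.
\begin{itemize}
\item For $0/1$ weights and randomly labeled keys, no mergeable sampler improves on shared seeds, for any data set or any key (Theorem~\ref{merge:thm}).
\item For all weights, shared seeds are within a factor $1+2\ln(1+6\sqrt{m/k})$ of the best joint distribution (Theorem~\ref{upper:thm}). The factor does not depend on the number of keys or the skew of the weights, and it tends to $1$ when $k/m\to\infty$.
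\item The best factor that a dispersed algorithm can guarantee is $1+\Theta(\ln(1+\sqrt{m/k}))$, and it is $(1+o(1))\ln(m/k)$ when $m/k\to\infty$ (Theorem~\ref{lower:thm}). Shared seeds attain both rates.
\item When the guarantee must hold for each key separately, the best factor is exactly $H_m=\sum_{t=1}^m 1/t$, for every $m$ and $k$. Shared seeds attain it (Theorems~\ref{key:thm} and~\ref{keylower:thm}).
\end{itemize}

\noindent{\bf Organization.} Section~\ref{related:sec} discusses earlier work, and Sections~\ref{prelim:sec} and~\ref{model:sec} set up the problem. Section~\ref{rank:sec} treats rank distributions, Section~\ref{merge:sec} mergeable samplers, and Section~\ref{joint:sec} arbitrary joint distributions. The lower bounds are in Section~\ref{lower:sec}.

\section{Related work}\label{related:sec}

\noindent{\bf Sample coordination.} Shared seeds originate in survey sampling as permanent random numbers~\cite{BEJ}, and they underlie min-wise hashing~\cite{Broder}. Cohen~\cite{Cohen} developed unions of coordinated samples as multi-objective samples, bounded their size for structured families of assignments, and observed that bottom-$k$ unions can be much larger than Poisson unions. Sun and Li~\cite{SL} recently showed, for uniform samples of a known family of sets, that the union can be reduced further by giving a common rank to keys that never compete. Their designs use all the sets at once. Theorem~\ref{upper:thm} bounds what any such design can save. We know of no earlier proof of the conjecture of~\cite{CKS}.

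\smallskip
\noindent{\bf One key per sample.} More is known for $k=1$. Moulton and Jiang~\cite{MJ} proved that shared exponential ranks have Pareto optimal pairwise collision probabilities. Bavarian et al.~\cite{BGHKRS} determined the best worst-case disagreement of two parties that do not communicate. Our lower bounds take from them the idea of giving the parties independent random sets, and extend it to $m$ weighted samples of size $k$. Makur and Singh~\cite{MS} give conditions under which a coupling attains the lower bound $L$ of Section~\ref{model:sec}. Exponential clocks are also a rounding tool~\cite{BNS}, and Ma~\cite{Ma} used them to obtain a per-key factor of $1+\ln m$ for $k=1$. Theorem~\ref{key:thm} gives $H_m$ for every $k$.

\smallskip
\noindent{\bf Prescribed inclusion probabilities.} Correlated sampling on the hypersimplex~\cite{Naor,AHM,CC} constructs new fixed-size designs with a small expected difference between {\em two} samples. Here the design is given, and the objective is the union of $m$ samples.

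\smallskip
\noindent{\bf Common random numbers.} Making the inputs comonotone one coordinate at a time is a standard way to prove optimality of common random numbers for monotone systems~\cite{GY}. We use it in Theorem~\ref{main:thm}. A sample is not a monotone function of a seed, since one key enters as another leaves. The additional step is to show that the cost of the union is nevertheless submodular.

\section{Preliminaries}\label{prelim:sec}

We follow the notation of~\cite{CKS}. Let $I$ be a finite set of keys with weights $w(i)\ge0$, and let ${\bf F}_w$ ($w>0$) be continuous distribution functions. Key $i$ draws a uniform {\em seed} $u(i)\in[0,1]$ and receives the {\em rank} $r(i)={\bf F}^{-1}_{w(i)}(u(i))$. Keys of weight zero have rank $\infty$ and are never sampled, and we set ${\bf F}_0\equiv0$. We write $r_k(J)$ for the $k$th smallest rank in $J\subset I$, or $\infty$ if $|J|<k$.

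A {\em Poisson} sample contains the keys whose rank is below a fixed threshold. A {\em bottom-$k$} sample contains the $k$ keys of smallest rank, or all keys of positive weight if there are fewer. A {\em $k$-mins} sample contains the key of smallest rank from each of $k$ independent rounds.

\smallskip
\noindent{\bf Rank families.} Section~\ref{rank:sec} allows any family. Afterwards we use the two standard families ${\bf F}_w(t)=F(wt)$, where $F(x)=1-e^{-x}$ for \EXP\ ranks and $F(x)=\min\{1,x\}$ for \IPPS\ (priority) ranks. In both cases $F$ is concave, $F(0)=0$, and
\begin{align}
1-F(x+y)&\le(1-F(x))(1-F(y)), \label{nbu:eq}\\
F(x)(1-F(x))&\le xF'(x)\le F(x)\qquad(x\ne1). \label{deriv:eq}
\end{align}

\noindent{\bf Standard inequalities.} We use the following facts.
\begin{itemize}
\item A sum of independent Bernoulli variables has a log-concave mass function whose support is an interval. In particular it is unimodal.
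\item (Harris~\cite{Harris}) For decreasing events of independent variables, the probability of the intersection is at least the product of the probabilities.
\item (Majorization~\cite{MOA}) Let $s_1\ge\dots\ge s_N$ and $z_1,\dots,z_N$ have the same sum, and suppose that any $t$ of the $z$'s sum to at most $s_1+\dots+s_t$. Then $\sum_x g(z_x)\ge\sum_t g(s_t)$ for every concave $g$.
\item (Khintchine, with the constant of~\cite{Szarek}) For independent uniform signs, $\E|\sum_\ell \pm d_\ell|\ge(\frac12\sum_\ell d_\ell^2)^{1/2}$.
\end{itemize}

\section{Model and summary size}\label{model:sec}

A {\em data set} consists of weight assignments $w^{(b)}$ over $I$, indexed by $b\in\cW=\{1,\dots,m\}$. Assignment $b$ has independent uniform seeds $u^{(b)}(i)$, ranks $r^{(b)}(i)$, and a sample $S^{(b)}$. The summary is $U=\bigcup_b S^{(b)}$.

\smallskip
\noindent{\bf Rank distributions.} A joint distribution of seeds is {\em key-independent} if the vectors $(u^{(b)}(i))_{b\in\cW}$ of different keys (and different rounds) are independent. A {\em rank distribution}, in the sense of~\cite{CKS}, is a rule that maps each weight vector to a distribution of the seed vector, and is applied independently to each key and round. The {\em shared-seed} rule sets $u^{(b)}(i)=u(i)$ for all $b$. We denote its summary by $U^*$.

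\smallskip
\noindent{\bf The optimal size.} For bottom-$k$ samples, let $p^{(b)}(i)=\pr[i\in S^{(b)}]$. Let \OPT\ be the minimum of $\E|U|$ over all joint distributions of $S^{(1)},\dots,S^{(m)}$ in which each $S^{(b)}$ has the distribution of a bottom-$k$ sample of $w^{(b)}$. Every such distribution has $\pr[i\in U]\ge\max_b p^{(b)}(i)$, so
$$\OPT\ \ge\ L\equiv\sum_{i\in I}\max_b p^{(b)}(i).$$

\noindent{\bf Dispersed algorithms.} A {\em dispersed algorithm} computes $S^{(b)}$ from $b$, $w^{(b)}$, and a shared random variable $\omega$. It may know $I$, $m$, and $k$. We require only that $|S^{(b)}|\le k$ and that each key is included with its bottom-$k$ probability $p^{(b)}(i)$. Shared-seed sampling is such an algorithm.

\section{Rank distributions}\label{rank:sec}

A cost $c:2^I\to\mathbb{R}$ is {\em monotone submodular} if, for all $Z\subset I$ and distinct $x,y\notin Z$,
\begin{equation}\label{sub:eq}
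c(Z)\le c(Z+x)\qquad\mbox{and}\qquad c(Z+x+y)+c(Z)\le c(Z+x)+c(Z+y).
\end{equation}
Here $Z+x$ means $Z\cup\{x\}$, and the first inequality is required for every $x\notin Z$. We start with a known property of the Lov\'asz extension~\cite{Lovasz}.

\begin{lemma}\label{lovasz:lemma}
Let $h$ be a submodular function on subsets of $\cW$ and let $\theta_b\in[0,1]$. Among all joint distributions of uniform variables $u^{(b)}$, the expectation of $h(\{b: u^{(b)}<\theta_b\})$ is minimized when all the $u^{(b)}$ are equal.
\end{lemma}
\begin{proof}
Assume $\theta_1\ge\dots\ge\theta_m$ and put $\Delta_b=h(\{1,\dots,b\})-h(\{1,\dots,b-1\})$. Submodularity gives $h(B)\ge h(\emptyset)+\sum_{b\in B}\Delta_b$, with equality when $B$ is a prefix of $1,\dots,m$. The expectation is therefore at least $h(\emptyset)+\sum_b\theta_b\Delta_b$. With equal variables the random set is always a prefix.
\end{proof}

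\begin{theorem}\label{main:thm}
Fix any family ${\bf F}_w$.
\begin{itemize}
\item[{\bf (i)}] For Poisson, bottom-$k$, and $k$-mins samples, every data set, every key-independent distribution of seeds, and every monotone submodular $c$,
\begin{equation}\label{main:eq}
\E[c(U^*)]\le\E[c(U)].
\end{equation}
\item[{\bf (ii)}] For bottom-$k$ samples, a cost $c$ satisfies (\ref{main:eq}) for all data sets over $I$ and all key-independent distributions if and only if (\ref{sub:eq}) holds whenever $|Z|\ge k$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf (i)}: It suffices to show that replacing the seed vector of one key $j$ (in one round) by a shared seed does not increase the expected cost, since we can then replace the vectors one at a time. Condition on all the other seed vectors. For each $b$ there are a number $\theta_b\in[0,1]$ and sets $P_b,Q_b$ such that, almost surely,
\begin{equation}\label{threshold:eq}
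S^{(b)}=\begin{cases}P_b& u^{(b)}(j)<\theta_b,\\ Q_b&\mbox{otherwise,}\end{cases}
\qquad\mbox{and}\qquad j\in P_b\subset Q_b+j.
\end{equation}
For Poisson samples, $Q_b$ is the sample of the other keys and $P_b=Q_b+j$. For bottom-$k$ samples, $Q_b$ is the bottom-$k$ sample of the other keys, and $P_b$ is their bottom-$(k-1)$ sample together with $j$. For $k$-mins samples, both sets contain the winners of the other rounds. From the current round, $P_b$ takes $j$ and $Q_b$ takes the best other key, if there is one.

Let $B=\{b:u^{(b)}(j)<\theta_b\}$ and let $U(B)$ be the resulting summary. Define
$$V(B)=\bigcup_{b\in\cW}P_b\ \cup\ \bigcup_{b\notin B}Q_b .$$
If $B\ne\emptyset$ then $j\in U(B)$. By (\ref{threshold:eq}), $U(B)$ then contains $P_b$ also for $b\notin B$, so $U(B)=V(B)$. If $B=\emptyset$ then $U(B)\subset V(B)$. Therefore
$$c(U(B))=c(V(B))-\delta\cdot{\bf 1}[B=\emptyset],\qquad \delta=c(V(\emptyset))-c(U(\emptyset))\ge0 .$$
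Telescoping (\ref{sub:eq}) gives $c(Z\cup Y)-c(Z)\ge c(Z'\cup Y)-c(Z')$ for $Z\subset Z'$ and every $Y$. Taking $Y=Q_b$ shows that $c(V(B))$ is submodular in $\cW\setminus B$, and hence in $B$. Lowering the value of a submodular function at $\emptyset$ keeps it submodular. So $c(U(B))$ is submodular in $B$. The seeds of $j$ remain uniform under our conditioning, and Lemma~\ref{lovasz:lemma} completes the step.

{\bf (ii)}: If no assignment has more than $k$ keys of positive weight, then $U$ is deterministic. Otherwise $|P_b|=|Q_b|=k$ for some $b$, and the argument above uses (\ref{sub:eq}) only for $|Z|\ge k$. This proves sufficiency.

For necessity, let $|Z|\ge k$, let $K\subset Z$ have size $k$, and let $x,y\notin Z$. We use $0/1$ weights, and describe an assignment by its support. Take all $k$-subsets of $Z$, which forces $Z\subset U$, together with $K+x$ and $K+y$. We compare shared seeds with independent seeds.

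If $x=y$, then $x\notin U$ has probability $1/(k+1)$ with shared seeds and $1/(k+1)^2$ with independent seeds. So (\ref{main:eq}) gives $c(Z)\le c(Z+x)$.

If $x\ne y$, each of $x,y$ is missing from $U$ with probability $1/(k+1)$ under both distributions. Both are missing with probability $2/((k+1)(k+2))$ under shared seeds, and with the smaller probability $1/(k+1)^2$ under independent seeds. Thus $\E[c(U^*)]-\E[c(U)]$ is a positive multiple of $c(Z+x+y)+c(Z)-c(Z+x)-c(Z+y)$, which must be nonpositive.
\end{proof}

The choice $c(Z)=|Z|$ proves the conjecture of~\cite{CKS}. Other choices show that shared seeds simultaneously minimize the inclusion probability of each key, the probability of touching any given set of keys, and the expectation of every increasing concave function of $|U|$. Part (i) also allows a different sample size for each assignment.

Concavity cannot be dropped. For $k=1$ and supports $\{j,x\},\{j,y\},\{j\}$, the probability that $|U|=3$ is $1/3$ with shared seeds and $1/4$ with independent seeds.

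\begin{theorem}\label{unique:thm}
Fix $k$ and consider bottom-$k$ or $k$-mins samples. If a rank distribution minimizes $\E|U|$ on every data set, then for every weight vector the seeds of its positive entries are almost surely equal.
\end{theorem}
\begin{proof}
Suppose that, for a weight vector $v$, the seeds of two positive entries $b,b'$ differ with positive probability. For some rational $t$, one of the events $E=\{u^{(b)}<t<u^{(b')}\}$ and $E'=\{u^{(b')}<t<u^{(b)}\}$ has positive probability. Both seeds are uniform, so $\pr[E]=\pr[E']$.

Take $k+1$ keys, all with weight vector $v$. With positive probability, in every round, the first key satisfies $E$ and all others satisfy $E'$. The first key then belongs to $S^{(b)}\setminus S^{(b')}$, so $\E|U|>\E|S^{(b')}|$. With shared seeds all nonempty samples coincide, and $\E|U^*|=\E|S^{(b')}|$.
\end{proof}

\section{Mergeable samplers}\label{merge:sec}

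For unweighted data, independence of keys can be replaced by an operational requirement. A {\em mergeable $k$-sampler} is a map $f:2^I\to2^I$ with
$$f(A)\subset A,\qquad |f(A)|=\min\{k,|A|\},\qquad f(A\cup A')=f(f(A)\cup f(A')).$$
The last condition lets samples of parts of the data be combined, and is known in choice theory as path independence~\cite{Plott}. Since it gives $f(Z)\subset f(A)\cup f(Z\setminus A)$ for $A\subset Z$, we have
\begin{equation}\label{heritage:eq}
A\subset Z\ \Longrightarrow\ f(Z)\cap A\subset f(A).
\end{equation}

Let the assignments be $0/1$ with supports $A_1,\dots,A_m$. To express that a sampler is not tailored to the data, we give the keys random labels.

\begin{theorem}\label{merge:thm}
Let $f_1,\dots,f_m$ be mergeable $k$-samplers with any joint distribution, and let $\sigma$ be an independent uniform permutation of $I$. Put $S^{(b)}=\sigma^{-1}(f_b(\sigma(A_b)))$. Then $\pr[i\in U]\ge\pr[i\in U^*]$ for every key $i$, where $U^*$ is the shared-seed bottom-$k$ summary.
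\end{theorem}
\begin{proof}
Fix the samplers and the key $i$. To {\em open} a label $x$ is to reveal the key $\sigma^{-1}(x)$. We open labels one at a time, in a manner similar to deferred acceptance~\cite{GS}.

The first stage does the following for each $b$ with $i\in A_b$. Start with $Z=I$ and open the labels of $f_b(Z)$ that are not yet open. If $f_b(Z)\subset\sigma(A_b)$, stop. Otherwise delete $f_b(Z)\setminus\sigma(A_b)$ from $Z$ and repeat. The second stage opens the remaining labels in a fixed order.

Each label to be opened is determined by the keys revealed before it. So the next key is always uniform among the unrevealed keys, and the keys appear in a uniformly random order.

Throughout the loop for $b$ we have $\sigma(A_b)\subset Z$. If $i$ is revealed during this loop, then (\ref{heritage:eq}) gives $i\in S^{(b)}$. Also, when the loop stops, at least $\min\{k,|A_b|\}$ keys of $A_b$ have been revealed. Hence if $i\notin U$, then $i$ appears in the second stage, after at least $k$ keys of every set $A_b$ that contains it. For a uniformly random order, this event has probability $\pr[i\notin U^*]$.
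\end{proof}

The following case of a strategy of Rivest (see~\cite{BGHKRS}) shows that some restriction is needed in Theorems~\ref{main:thm} and~\ref{merge:thm}. Let $I=\mathbb{Z}_3$, $k=1$, $A_1=\{0,1\}$, and $A_2=\{1,2\}$. From labels $\{x,x+1\}$, let $f_1$ select $x+1$ and $f_2$ select $x$. Both samples are uniform and $\E|U|=3/2$, whereas $\E|U^*|=5/3$. We next bound such gaps in general.

\section{Arbitrary joint distributions}\label{joint:sec}

From now on, samples are bottom-$k$ samples with \EXP\ or \IPPS\ ranks. Conditioned on the seeds of the other keys, $i\in S^{(b)}$ exactly when its seed is below
$$X^{(b)}(i)={\bf F}_{w^{(b)}(i)}\big(r^{(b)}_k(I\setminus\{i\})\big).$$
These are the rank conditioning probabilities used in~\cite{CKS}. They satisfy
\begin{equation}\label{rc:eq}
p^{(b)}(i)=\E[X^{(b)}(i)],\qquad \pr[i\in U^*]=\E\big[\max_b X^{(b)}(i)\big].
\end{equation}
The gap between $\E|U^*|$ and $L$ is thus due to the fluctuations of $X^{(b)}(i)$ around its mean.

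\subsection{Fluctuations in a single assignment}

In this subsection we fix one assignment, discard its keys of weight zero, and write $X_i$ and $p_i$. The first lemma combines classical facts on ``new better than used'' lifetimes~\cite{BP}.

\begin{lemma}\label{tail:lemma}
The function $a\mapsto e^{a/p_i}\,\E(X_i-a)_+$ is nonincreasing on $[0,\infty)$. In particular, $\E(X_i-a)_+\le p_ie^{-a/p_i}$.
\end{lemma}
\begin{proof}
Let $\tau=r_k(I\setminus\{i\})$ and $s,t\ge0$. Condition on the set of other keys whose rank is at most $s$. This set determines whether $\tau>s$. The variables $(r(j)-s)_+$ are conditionally independent, and by (\ref{nbu:eq}) each is stochastically at most an unconditioned $r(j)$. When $\tau>s$, their $k$th smallest value is $\tau-s$. Hence $\pr[\tau>s+t]\le\pr[\tau>s]\,\pr[\tau>t]$.

The inverse of ${\bf F}_{w(i)}$ on $[0,1)$ is convex and vanishes at $0$, so it is superadditive. It follows that $\pr[X_i>a+a']\le\pr[X_i>a]\,\pr[X_i>a']$ for $a,a'\ge0$, the case $a+a'\ge1$ being trivial. Let $\psi(a)=\E(X_i-a)_+$. Integrating over $a'$ gives $\psi(a)\le p_i\,\pr[X_i>a]=-p_i\psi'(a)$ almost everywhere, which is the claim.
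\end{proof}

This lemma treats each key separately. The next two show that, on a square-root scale, the {\em total} fluctuation of all keys is bounded by an absolute constant. We compare an order statistic with a logistic variable, a device from one-dimensional isoperimetry~\cite{BH}.

\begin{lemma}\label{var:lemma}
Let $1\le h\le|I|$ and $T=r_h(I)$. Then $\sum_{j\in I}\var\big[\sqrt{{\bf F}_{w(j)}(T)}\,\big]\le\pi^2/6$.
\end{lemma}
\begin{proof}
Let $x_j(t)={\bf F}_{w(j)}(t)$, $\Phi(t)=(\sqrt{x_j(t)})_{j\in I}$, and $G(t)=\pr[T\le t]$. Almost surely $T$ lies in the interval where $0<G<1$. On this interval put $\ell=\ln(G/(1-G))$. The functions $\Phi$ and $\ell$ are continuous there, and smooth except at finitely many points. We claim that at all other points
\begin{equation}\label{iso:eq}
\|\Phi'(t)\|_2\le\ell'(t)/\sqrt2 .
\end{equation}

Fix such a $t$. Let $N$ count the keys of rank at most $t$, so that $G=\pr[N\ge h]$, and let $N_j$ count those other than $j$. Put
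$$y_j=t\,x_j'(t),\quad \kappa_j=\pr[N_j=h-1],\quad \alpha=\E[N-h\mid N\ge h],\quad \beta=\E[h-1-N\mid N<h].$$
Differentiating $G$ with respect to each $x_j$ gives $tG'=\sum_j y_j\kappa_j$. We bound this sum from below in two ways. First, by (\ref{deriv:eq}),
\begin{equation}\label{first:eq}
tG'\ge\sum_j x_j(1-x_j)\kappa_j=\cov\big[N,{\bf 1}[N\ge h]\big]=G(1-G)(1+\alpha+\beta).
\end{equation}

Second, let $\kappa=\min\{\pr[N=h-1],\pr[N=h]\}$, which is positive since $0<G<1$. The probability $\pr[N=h]$ is a convex combination of $\kappa_j$ and $\pr[N_j=h]$. Likewise $\pr[N=h-1]$ is a convex combination of $\kappa_j$ and $\pr[N_j=h-2]$. By unimodality, one of $\pr[N_j=h]$ and $\pr[N_j=h-2]$ is at most $\kappa_j$. So $\kappa_j\ge\kappa$ for every $j$.

Suppose that $\kappa=\pr[N=h]$. By log-concavity, the mass function of $N-h$ given $N\ge h$ is nonincreasing. This variable is therefore uniform on $\{0,\dots,n-1\}$ for some random $n$ with $\E[n]=1+2\alpha$. Jensen's inequality gives $\kappa/G=\E[1/n]\ge1/(1+2\alpha)$. If instead $\kappa=\pr[N=h-1]$, the same argument gives $\kappa/(1-G)\ge1/(1+2\beta)$. In both cases,
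\begin{equation}\label{second:eq}
tG'\ge\kappa\sum_j y_j\ge\frac{G(1-G)}{2(1+\alpha+\beta)}\sum_j y_j .
\end{equation}
Multiplying (\ref{first:eq}) and (\ref{second:eq}) gives $(t\ell')^2\ge\frac12\sum_jy_j$. By (\ref{deriv:eq}), $t^2\|\Phi'\|_2^2=\sum_j y_j^2/(4x_j)\le\frac14\sum_jy_j$. This proves (\ref{iso:eq}).

Since $G(T)$ is uniform, $\ell(T)$ is a standard logistic variable and has variance $\pi^2/3$. Let $T'$ be an independent copy of $T$. By (\ref{iso:eq}), the sum of variances is
$$\tfrac12\,\E\|\Phi(T)-\Phi(T')\|_2^2\le\tfrac14\,\E(\ell(T)-\ell(T'))^2=\pi^2/6. \qedhere$$
\end{proof}

\begin{lemma}\label{total:lemma}
Let $C=1+\pi^2/6$. For all $\lambda\ge\mu>1$,
$$\sum_i\E(X_i-\lambda p_i)_+\le C\,\frac{\mu}{\mu-1}\,e^{\mu-\lambda}.$$
\end{lemma}
\begin{proof}
If $|I|\le k$ then $X_i=p_i=1$ and there is nothing to prove. Otherwise let $Y_i={\bf F}_{w(i)}(r_{k+1}(I))$ and $a_i=\E[Y_i]$. We have
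$$r_k(I\setminus\{i\})\le r_{k+1}(I)\le r_{k+1}(I\setminus\{i\}).$$
The left inequality gives $X_i\le Y_i$ and $p_i\le a_i$. The right one shows that $a_i$ is at most the probability that $i$ is in the bottom-$(k+1)$ sample. So $\sum_i(a_i-p_i)\le1$.

Any square-integrable $Y$ and constant $d$ satisfy $\E(Y-d)_+^2\le\var[Y]+(\E[Y]-d)_+^2$. Since $\E\sqrt{Y_i}\le\sqrt{a_i}$ and $(\sqrt{a_i}-\sqrt{p_i})^2\le a_i-p_i$, Lemma~\ref{var:lemma} gives
\begin{equation}\label{hell:eq}
\sum_i\E\big(\sqrt{X_i}-\sqrt{p_i}\big)_+^2\le\sum_i\big(\var[\sqrt{Y_i}]+a_i-p_i\big)\le C .
\end{equation}
By Cauchy--Schwarz, $(\sqrt p+d)^2\le\mu p+\frac{\mu}{\mu-1}d^2$. Hence $(X_i-\mu p_i)_+\le\frac{\mu}{\mu-1}(\sqrt{X_i}-\sqrt{p_i})_+^2$, and (\ref{hell:eq}) proves the case $\lambda=\mu$. For $\lambda>\mu$, Lemma~\ref{tail:lemma} gives $\E(X_i-\lambda p_i)_+\le e^{\mu-\lambda}\,\E(X_i-\mu p_i)_+$.
\end{proof}

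\subsection{Size bounds}

\begin{theorem}\label{upper:thm}
For every data set with $m$ assignments, not all zero,
$$\E|U^*|\le\big(\sqrt L+\sqrt{Cm}\,\big)^2\qquad\mbox{and}\qquad \E|U^*|\le L\Big(1+2\ln\big(1+6\sqrt{m/L}\,\big)\Big),$$
where $C=1+\pi^2/6$. Consequently,
$$\E|U^*|\le\Big(1+2\ln\big(1+6\sqrt{m/k}\,\big)\Big)\,\OPT .$$
\end{theorem}
\begin{proof}
For each key, $\max_bX^{(b)}(i)\le\lambda\max_bp^{(b)}(i)+\sum_b(X^{(b)}(i)-\lambda p^{(b)}(i))_+$. By (\ref{rc:eq}) and Lemma~\ref{total:lemma},
$$\E|U^*|\le\lambda L+mC\,\frac{\mu}{\mu-1}\,e^{\mu-\lambda}\qquad(\lambda\ge\mu>1).$$
Let $z=\sqrt{m/L}$. The choice $\lambda=\mu=1+\sqrt C z$ gives $\E|U^*|\le L(1+\sqrt Cz)^2$, which is the first bound.

If $z\le1/2$, then $(1+\sqrt Cz)^2\le1+4.6z$. Concavity gives $2\ln(1+6z)\ge4z\ln4>4.6z$, and the second bound follows. If $z>1/2$, take $\mu=3/2$ and $\lambda=\ln(36z^2)$. Since $3Ce^{3/2}<36$, we obtain $\E|U^*|\le L(1+2\ln(6z))$, and the second bound follows again.

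Finally, if no assignment has $k$ keys of positive weight, then $U$ is deterministic and $\E|U^*|=\OPT$. Otherwise $k\le L\le\OPT$.
\end{proof}

\begin{theorem}\label{key:thm}
If key $i$ has positive weight in $d\ge1$ assignments, then $\pr[i\in U^*]\le H_d\,\max_bp^{(b)}(i)$.
\end{theorem}
\begin{proof}
Let $M=\max_bp^{(b)}(i)$. The $d$ nonzero variables $X^{(b)}(i)$ are nondecreasing functions of the independent shared seeds. By Harris's inequality, replacing them with independent copies can only increase the expectation of their maximum.

Let $Y$ be exponential with mean $M$. Lemma~\ref{tail:lemma} gives $\E(X^{(b)}(i)-a)_+\le Me^{-a/M}=\E(Y-a)_+$ for $a\ge0$. Since $\max\{X,a\}=a+(X-a)_+$, we may replace the copies one at a time by independent copies of $Y$, again without decreasing the expected maximum. The maximum of $d$ such exponentials has mean $H_dM$. Now apply (\ref{rc:eq}).
\end{proof}

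\section{Dispersed weights}\label{lower:sec}

We now show that the factors of Section~\ref{joint:sec} are forced by dispersion, whatever algorithm is used.

\smallskip
\noindent{\bf A random data set.} Fix integers $1\le j\le k$ and $q\ge2$, and let $N\to\infty$. There are $k-j$ {\em heavy} keys, of weight $N^2$ in every assignment, and $N$ {\em light} keys. Each light key $x$ receives an independent uniform {\em color} $\chi(x)\in\mathbb{Z}_q^m$. Let $A_b=\{x:\chi_b(x)=0\}$. In assignment $b$, the keys of $A_b$ have weight $1$ and the other light keys have weight $0$. The sets $A_1,\dots,A_m$ are independent.

A given light key precedes a given heavy key with probability at most $1/N^2$. So, except with probability at most $k/N$, a bottom-$k$ sample consists of the heavy keys and a uniform subset of $A_b$ of size $\min\{j,|A_b|\}$. Define
$$\varphi(z)=1-(1-z)^m,\qquad s_t=\pr[\Bin(t-1,1/q)<j]\quad(t\ge1).$$
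Then $s_t=\pr[T\ge t]$, where $T$ is the time of the $j$th success in trials with success probability $1/q$. In particular $\sum_ts_t=jq$.

\begin{lemma}\label{hard:lemma}
With probabilities taken also over the data set,
\begin{itemize}
\item[{\bf (i)}] $\E[\OPT]\le k-j+jq\,\varphi(1/q)+o(1)$.
\item[{\bf (ii)}] Every dispersed algorithm has $\E|U|\ge k-j+\sum_{t\ge1}\varphi(s_t/q)-o(1)$.
\item[{\bf (iii)}] Every dispersed algorithm has $\sum_{x\ \mathrm{light}}\pr[x\in U\mid x\in\bigcap_bA_b]\ge\sum_{t\ge1}\varphi(s_t)-o(1)$.
\end{itemize}
The $o(1)$ terms do not depend on the algorithm.
\end{lemma}
\begin{proof}
{\bf (i)}: With probability $1-o(1)$, every color class has size $(1+o(1))N/q^m$. The other outcomes contribute $o(1)$, since $\OPT\le mk$. Given such a coloring, repeat the following $j$ times independently. Draw a uniform $v\in\mathbb{Z}_q^m$, and for each $a\in\mathbb{Z}_q$ draw a uniform key of color $v+(a,\dots,a)$.

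For each $b$, exactly one of the $q$ keys drawn in a repetition lies in $A_b$. Its color is uniform among those with $\chi_b=0$, so its distribution is within total variation distance $o(1)$ of the uniform distribution on $A_b$. These $j$ keys and the heavy keys form a set whose distribution is within $o(1)$ of that of a bottom-$k$ sample. Using a maximal coupling for each $b$, we make the distribution exact while changing the set with probability $o(1)$. Each of the $jq$ drawn keys has a uniform color, so it lies in $\bigcup_bA_b$ with probability $\varphi(1/q)$. This gives (i).

{\bf (ii)} and {\bf (iii)}: The heavy keys contribute $k-j-o(1)$ to $\E|U|$. The algorithm never selects a key of weight zero or more than $k$ keys, and its expected sample size is $\min\{k,k-j+|A_b|\}$. So its sample has exactly this size almost surely, and contains at least $\min\{j,|A_b|\}$ light keys. Let $\tilde S^{(b)}$ consist of the first $\min\{j,|A_b|\}$ of them, in a fixed order.

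Condition on the shared randomness $\omega$. Then $\tilde S^{(b)}$ is a function of $A_b$ alone. Put
$$z_{b,x}=\pr[x\in\tilde S^{(b)}\mid x\in A_b],\qquad z_x=\frac1m\sum_bz_{b,x}.$$
For any set $J$ of $t$ light keys,
$$\frac1q\sum_{x\in J}z_{b,x}=\E|\tilde S^{(b)}\cap J|\le\E\min\{j,\Bin(t,1/q)\}=\frac1q(s_1+\dots+s_t),$$
with equality when $t=N$. Hence $(z_x)$ is majorized by $(s_1,\dots,s_N)$. For $0<\theta\le1$, the inequality of arithmetic and geometric means and the concavity of $\varphi$ give
$$\sum_x\Big(1-\prod_b(1-\theta z_{b,x})\Big)\ge\sum_x\varphi(\theta z_x)\ge\sum_{t\le N}\varphi(\theta s_t).$$
The sets $A_b$ are independent. So for $\theta=1/q$, the term of $x$ on the left is the probability that $x\in\bigcup_b\tilde S^{(b)}$. For $\theta=1$, it is the same probability conditioned on $x\in\bigcap_bA_b$. Averaging over $\omega$ proves both claims.
\end{proof}

Let $\rho(m,k)$ be the infimum of the numbers $\rho$ such that, for every finite key set, some dispersed algorithm has $\E|U|\le\rho\,\OPT$ on all data sets with $m$ assignments.

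\begin{theorem}\label{lower:thm}
For all $m\ge2$ and $k\ge1$,
$$1+\frac{1}{47\sqrt{\lceil k/m\rceil}}\ \le\ \rho(m,k)\ \le\ 1+2\ln\big(1+6\sqrt{m/k}\,\big).$$
If $R=m/k\ge3$, then also $\ln R-\ln\ln R-3\le\rho(m,k)\le\ln R+5$. In particular, $\rho(m,k)-1=\Theta(\ln(1+\sqrt{m/k}))$ uniformly in $m$ and $k$. Shared seeds achieve the upper bounds.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{upper:thm}. Averaging the guarantee of an algorithm over the random data set, Lemma~\ref{hard:lemma} gives, for all $j$ and $q$,
\begin{equation}\label{ratio:eq}
\rho(m,k)\ge\frac{k-j+\sum_t\varphi(s_t/q)}{k-j+jq\,\varphi(1/q)} .
\end{equation}

For the first lower bound, take $q=m$ and $j=\lceil k/m\rceil$. The denominator is at most $2jm$. The numerator exceeds it by
$$D=\sum_t\big(\varphi(s_t/m)-s_t\,\varphi(1/m)\big).$$
On $[0,1]$, the second derivative of $s\mapsto\varphi(s/m)$ is at most $-(1-1/m)^{m-1}\le-1/e$. Therefore
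$$D\ge\frac1{2e}\sum_ts_t(1-s_t)=\frac1{4e}\,\E|T-T'|,$$
where $T'$ is an independent copy of $T$. The variable $T-T'$ is a sum of $j$ independent symmetric variables $d_\ell$, each the difference of two independent geometric variables, and
$$\E|d_\ell|=2\sum_{t\ge0}\big((1-1/m)^t-(1-1/m)^{2t}\big)=\frac{2m(m-1)}{2m-1}\ge\frac{2m}3 .$$
Conditioning on the values $|d_\ell|$, Khintchine's inequality and Cauchy--Schwarz give
$$\E|T-T'|\ge\frac1{\sqrt{2j}}\sum_\ell\E|d_\ell|\ge\frac{m\sqrt{2j}}3 .$$
Thus $\rho(m,k)-1\ge D/(2jm)\ge1/(12\sqrt2\,e\sqrt j)>1/(47\sqrt j)$.

For the second lower bound, take $j=1$. Then $s_t=e^{-\gamma(t-1)}$, where $\gamma=-\ln(1-1/q)\le1/(q-1)$. Since $\varphi$ is increasing and $\varphi(z)\ge1-e^{-mz}\ge mz/(1+mz)$,
$$\sum_t\varphi(s_t/q)\ge\int_0^\infty\frac{(m/q)e^{-\gamma t}}{1+(m/q)e^{-\gamma t}}\,dt\ge(q-1)\ln(1+m/q).$$
Choose $q=\lceil k\ln R\rceil+1$, so that $q\le3k\ln R$. By (\ref{ratio:eq}),
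$$\rho(m,k)\ge\frac{q-1}{q-1+k}\,\ln(1+m/q)\ge\Big(1-\frac1{\ln R}\Big)\ln\frac{R}{3\ln R}\ge\ln R-\ln\ln R-3 .$$
The uniform estimate follows from the first lower bound when $m/k$ is below a large constant, and from the second otherwise.
\end{proof}

Finally, the factor in Theorem~\ref{key:thm} cannot be improved at all.

\begin{theorem}\label{keylower:thm}
For all $m,k\ge1$ and $\rho<H_m$, there is a finite key set on which no dispersed algorithm satisfies $\pr[i\in U]\le\rho\max_bp^{(b)}(i)$ for all keys and all data sets with $m$ assignments.
\end{theorem}
\begin{proof}
Take $j=1$, choose $q$ with $(q-1)H_m>\rho q$, and suppose that an algorithm has the stated guarantee. A bottom-$k$ sample contains at most $1+k^2/N$ light keys in expectation. By symmetry, $p^{(b)}(x)\le(1+k^2/N)/|A_b|$ for $x\in A_b$.

Given $x\in\bigcap_bA_b$, each $|A_b|$ is distributed as $1+\Bin(N-1,1/q)$. By Chernoff's bound, the conditional expectation of $1/\min_b|A_b|$ is $(1+o(1))q/N$. The sum in Lemma~\ref{hard:lemma}(iii) is therefore at most $\rho q+o(1)$. On the other hand, with $\gamma$ as above,
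$$\sum_t\varphi(s_t)\ge\int_0^\infty\varphi(e^{-\gamma t})\,dt=H_m/\gamma\ge(q-1)H_m .$$
This is a contradiction for large $N$.
\end{proof}

\section{Conclusion}

Shared seeds are the optimal way to coordinate bottom-$k$ and $k$-mins samples when keys are independent, as Cohen, Kaplan, and Sen conjectured. This holds for all monotone submodular costs at once. For bottom-$k$ samples, dependence between keys can help, but the gain is small when $k$ is large relative to the number of assignments. In the worst case, dispersed algorithms can reduce the overhead of shared seeds by at most a constant factor, and cannot improve the per-key guarantee at all.

Two questions remain. Our constants do not match when $m=O(k)$, and we do not know whether shared seeds attain $\rho(m,k)$ exactly. We also do not know whether Theorem~\ref{merge:thm} has an analogue for general weights.

\end{document}
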